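# Sharp Density Bounds for Simulated Annealing with Time Dependent Energy Function via Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the density $f_t$ of the Simulated Annealing process with respect to its instantaneous Gibbs measure, for an energy that varies in time on a set of $n$ states. Let $\theta$ be the asymptotic ratio between the bounds on the speed of the Gibbs weights and on the spectral gap. We prove that $f_t$ stays bounded in $L^p$ if $\theta<4/p$ for $1<p\le2$, and if $\theta<p/(p-1)$ for $2\le p\le\infty$. All these thresholds are optimal. For $\theta<1$, with the speed measured on energy differences, we obtain the best possible estimate $\limsup\|f_t-1\|_\infty\le(1-\theta)^{-(n-1)}-1$. This determines the critical cooling schedule for Löwe's density bound, including its additive constant, and doubles the exponent in his entrance time estimate.

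**Keywords:** Simulated Annealing, time dependent energy, spectral gap, truncation

**Short title:** Sharp Density Bounds for Annealing

## 1 Introduction

Simulated Annealing (SA) searches for the minima of a function $U$ on a set $X$ of $n$ points by running a Metropolis chain $Y_t$ whose inverse temperature $\beta_t$ tends to infinity. It succeeds if the law of $Y_t$ keeps up with the Gibbs measure $\pi_t$. The states one wants to avoid have very small Gibbs weight, so the natural quantity to control is the density $f_t(y)=P(Y_t=y)/\pi_t(y)$.

For a fixed energy, Hajek (1988) characterized the successful cooling schedules. Holley and Stroock (1988) bounded $f_t$ by Sobolev inequalities, Chiang and Chow (1988) found the asymptotics of $P(Y_t=y)$ under sufficiently slow cooling, and Deuschel and Mazza (1994) developed the $L^2$ theory.

Frigerio and Grillo (1993) introduced energies $U_t$ that depend on time. They assumed that $0\le U_t\le M$, that $|U_t'|\le C(1+t)^{-\alpha}$, and that the spectral gap is at least $\gamma e^{-m\beta_t}$. Under these conditions Löwe (1996, Theorem 3.6) bounded $f_t$ in $L^2(\pi_t)$ for the schedules $\beta_t=\frac{\eta}{m+\varepsilon}\log(1+t)$ with $\varepsilon>0$, $\eta<\alpha$ and $\eta\le1$. He remarked that uniform bounds can be derived as well. He also showed that the probability of remaining in a set $V$ until time $t$ is $O(\pi_t(V)^{1/2})$.

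Convergence theorems for more general time dependent algorithms are due to Del Moral and Miclo (1999) and to Robini and Reissman (2013). Saloff-Coste and Zúñiga (2011) and Moumeni (2024) estimate how fast an inhomogeneous chain forgets its starting point, under stability or monotonicity assumptions. Closer to our question, Costa et al. (2026) bound the $L^2(\pi_t)$ tracking error of reversible chains under a sufficient damping condition, and Xin et al. (2026) bound Rényi divergences for Langevin dynamics with a moving target. To our knowledge, the point at which density bounds break down has not been determined.

We determine it here for every $p>1$. The deciding parameter is

$$\theta=\limsup_{t\to\infty}\frac{M\beta_t'+C\beta_t(1+t)^{-\alpha}}{\gamma e^{-m\beta_t}},$$

and its critical value for boundedness in $L^p(\pi_t)$ is

$$\Theta(p)=\begin{cases}4/p,&1<p\le2,\\ p/(p-1),&2\le p<\infty,\\ 1,&p=\infty.\end{cases}\tag{1}$$

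All of Löwe's schedules have $\theta=0$. For them we show that $f_t\to1$ uniformly, at an explicit rate. For $\alpha\le1$ the transition occurs among the colder schedules

$$\beta_t=\frac1m\big(\alpha\log t-\log\log t+\log b\big).\tag{2}$$

The density is bounded in $L^p(\pi_t)$ for every admissible energy if $b<\Theta(p)m\gamma/(\alpha C)$. If $M>m$, this fails for every larger value than that threshold. Boundedness requires only an upper bound on $U_t'$. When $\theta<1$ we also find the optimal bound for $\|f_t-1\|_\infty$ in terms of $\theta$ and $n$.

Differentiating the $L^p$ norm, as Holley and Stroock do, leads to the condition $\theta<4/p$, which becomes empty as $p\to\infty$. For $p>2$ we use instead the truncation method of De Giorgi (1957). As with the spectral profile of Goel et al. (2006), the gain comes from functions supported on small sets. The new ingredient is to make one truncation for each *rank* in the ordering of the states by their current Gibbs weight. The ordering may change infinitely often, but the total weight of the $k$ lightest states varies slowly.

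Section 2 sets up the model. Section 3 proves the density bounds and applies them to entrance times. Section 4 shows that they are optimal.

## 2 The Model

Let $n=|X|\ge2$. Let $q$ be an irreducible Markov kernel on $X$, reversible for a probability measure $\pi$, and put $\pi_*=\min_x\pi(x)$. The functions $t\mapsto U_t(x)$ and $t\mapsto\beta_t\ge0$ are continuously differentiable, and $\beta_t$ is nondecreasing and tends to infinity. The process $Y_t$ has an arbitrary initial law and jumps from $x$ to $y\ne x$ at rate

$$q_t(x,y)=q(x,y)\exp\big(-\beta_t(U_t(y)-U_t(x))^+\big).$$

Its generator $L_t$ is reversible for

$$\nu_t=e^{-\beta_tU_t}\pi\qquad\text{and}\qquad\pi_t=\nu_t/Z_t,\quad Z_t=\nu_t(X).$$

We write $\mu_t$ for the law of $Y_t$, so that $f_t=\mu_t/\pi_t$. We write $\nu(g)$ for the integral of $g$, $\|\cdot\|_{p,t}$ for the norm of $L^p(\pi_t)$, and $\operatorname{osc}g=\max g-\min g$. The spectral gap $\lambda_t$ is the largest number with $-\pi_t(gL_tg)\ge\lambda_t\operatorname{Var}_{\pi_t}(g)$ for all $g$.

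Fix $M,\gamma>0$, $m\ge0$ and a continuous function $R_t\ge0$. We assume that for all large $t$

$$\min_xU_t(x)=0,\qquad\max_xU_t(x)\le M,\tag{3}$$

$$U_t'(x)\le R_t\quad\text{for all }x,\tag{4}$$

$$\lambda_t\ge\ell_t:=\gamma e^{-m\beta_t}.\tag{5}$$

For the exact constants we replace (4) by

$$\operatorname{osc}U_t'\le R_t.\tag{6}$$

By (3), $U_t'$ vanishes at a minimizer of $U_t$. Hence (6) implies $|U_t'|\le R_t$. Conversely, $|U_t'|\le R_t$ implies (6) with $2R_t$. Finally, put

$$\theta_t=\frac{M\beta_t'+\beta_tR_t}{\ell_t},\qquad\theta=\limsup_{t\to\infty}\theta_t.$$

If $\theta<\infty$, then $\int^\infty\ell_t\,dt=\infty$, because $\beta_t\to\infty$.

## 3 Convergence of the Algorithm via Truncation

Suppose that $\theta<\infty$ and that our conditions hold from time $t_0$ on. In the lemmas of this section we use the clock $s=\int_{t_0}^t\ell_u\,du$. Primes denote derivatives in $s$, and we usually omit the time index; in particular, $\pi$ stands for the current Gibbs measure. In this clock the generator $L$ has spectral gap at least $1$, and $\pi_*\le Z\le1$.

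Put $w=-\nu'/\nu$ and $F=\mu/\nu$. The forward equation and reversibility give

$$F'=LF+wF.$$

We will use an elementary comparison principle. Let $y\ge0$ be locally Lipschitz, $B>0$ and $k\ge0$. Then

$$y'\le-ky\ \text{ a.e. on }\{y>B\}\quad\Longrightarrow\quad y(s)\le\max\{B,\,y(0)e^{-ks}\}.\tag{7}$$

To see this, integrate from the last time before $s$ at which $y\le B$, or from $0$ if there is none.

**Lemma 3.1** *Let $c=c(s)$ be real and locally Lipschitz. Fix a sign and put $g=(\pm(F-c))^+$. Then for almost every $s$*

$$\nu(g^2)'\le-2\Big(\nu(g^2)-\frac{\nu(g)^2}Z\Big)+\nu(wg^2)\pm2c\,\nu(wg)\mp2c'\,\nu(g).$$

*The same holds with $(\nu,F,w,Z)$ replaced by $(\pi,f,v,1)$, where $v=-\pi'/\pi=w-\pi(w)$.*

**Proof:** Differentiation gives

$$\nu(g^2)'=-\nu(wg^2)\pm2\nu\big(g(LF+wF-c')\big).$$

We have $\pm(F-c)\le g$, with equality on $\{g>0\}$. Therefore $\pm gF=g^2\pm cg$ and $\pm gLF\le gLg$ pointwise. Now apply the spectral gap inequality to $g$. The normalization of $\nu$ played no role. □

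We consider two hypotheses on the speed.

**(A1)** There is a constant $\vartheta>0$ with $w_s\le\vartheta$ for all $s$.

**(A2)** We have $\operatorname{osc}w_s\le\delta\sigma_s$ for all $s$. Here $0<\delta<1$, and $\sigma$ is a positive $C^1$ function with $\sup_s\sigma_s<1$ and $\sigma_s'/\sigma_s\to0$.

**Lemma 3.2** *Let $1<p\le\infty$. If (A1) holds with $\vartheta<\Theta(p)$, then $\sup_s\|f_s\|_{p,s}<\infty$.*

**Proof:** Since $f=ZF$ and $\pi_*\le Z\le1$, it suffices to bound $F$ in $L^p(\nu)$.

For $p\le2$ we follow the standard argument of Holley and Stroock (1988). For $a,b\ge0$, the Cauchy–Schwarz inequality gives the Stroock–Varopoulos inequality

$$(a-b)(a^{p-1}-b^{p-1})\ge\frac{4(p-1)}{p^2}(a^{p/2}-b^{p/2})^2.$$

Also $\nu(F^{p/2})\le1$ by Hölder's inequality. The spectral gap inequality for $F^{p/2}$ thus yields

$$\nu(F^p)'=p\,\nu(F^{p-1}LF)+(p-1)\nu(wF^p)\le(p-1)\Big[-\Big(\frac4p-\vartheta\Big)\nu(F^p)+\frac4{p\pi_*}\Big],$$

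and (7) applies.

Now let $2<p\le\infty$ and put $\kappa=1-1/p$, so that $\kappa\vartheta<1$. At each time list the states so that $\nu(x_1)\ge\dots\ge\nu(x_n)$, and set

$$\rho_j=\sum_{i>j}\nu(x_i)=\min_{|S|=n-j}\nu(S),\qquad0\le j<n.$$

As a minimum of finitely many $C^1$ functions, $\rho_j$ is locally Lipschitz. Almost everywhere its derivative is that of a function attaining the minimum. Hence

$$\rho_j'\ge-\vartheta\rho_j\ \text{ a.e.},\qquad\nu(x_{j+1})\le\rho_j\le n\,\nu(x_{j+1}).\tag{8}$$

We show by induction on $j$ that there are constants $A_j$ with

$$F(x_i)\le A_j\,\nu(x_i)^{-1/p}\qquad\text{for all }i\le j\text{ and all }s.\tag{9}$$

For $j=0$ take $A_0=0$. Assume (9) for some $j<n$, and put

$$\rho=\rho_j,\qquad A=n^{1/p}A_j,\qquad c=A\rho^{-1/p},\qquad g=(F-c)^+,\qquad\Phi=\nu(g^2)^{1/2}.$$

By (8) and (9), $g$ vanishes at $x_1,\dots,x_j$. Thus $\nu(g)\le\sqrt\rho\,\Phi$. Moreover $\nu(g)\le\nu(F)=1$.

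With $\xi=\vartheta+\rho'/\rho\ge0$ we have $\vartheta c-c'=c(\kappa\vartheta+\xi/p)\ge0$. Lemma 3.1 therefore gives, almost everywhere on $\{\Phi>0\}$,

$$\Phi'\le-\Big(1-\frac\vartheta2\Big)\Phi+\sqrt\rho\,\Big(\frac1{\pi_*}+c\Big(\kappa\vartheta+\frac\xi p\Big)\Big).$$

For $y=\rho^{1/p-1/2}\Phi$, using $\rho\le1$ and $\kappa\vartheta<1$, we obtain

$$y'\le-(1-\kappa\vartheta)y+\frac1{\pi_*}+A-\xi\Big[\Big(\frac12-\frac1p\Big)y-\frac Ap\Big].$$

By (7), at all times

$$y\le B:=\max\Big\{y(0),\ \frac{\pi_*^{-1}+A}{1-\kappa\vartheta},\ \frac{2A}{p-2}\Big\}.$$

Together with (8) this implies

$$F(x_{j+1})\le c+\frac{\Phi}{\sqrt{\nu(x_{j+1})}}\le(A+\sqrt n\,B)\rho^{-1/p}\le(A+\sqrt n\,B)\,\nu(x_{j+1})^{-1/p}.$$

So we may take $A_{j+1}=A+\sqrt n\,B$. For $j=n$, (9) bounds the $L^p(\nu)$ norm of $F$ by $n^{1/p}A_n$. □

To reach the exact uniform bound, the induction must lose nothing from one rank to the next. The following inequalities make this possible.

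**Lemma 3.3** *Let $\pi$ be a probability measure on $X$. Suppose that $\pi(v)=0$, $\operatorname{osc}v\le\vartheta$, $g\ge0$ and $\pi(g>0)\le r\le\frac12$. Then*

1. $\operatorname{Var}(g)\ge(1-r)\pi(g^2)$,
2. $|\pi(vg)|\le\vartheta\sqrt{r(1-r)\operatorname{Var}(g)}$,
3. $\pi(vg^2)+\vartheta(1-r)\pi(g^2)\le2\vartheta\operatorname{Var}(g)$.

**Proof:** Let $S=\{g>0\}$ and $b=\pi(S)$. We may assume $b>0$. The first claim follows from $\pi(g)^2\le b\,\pi(g^2)$.

For any function $G$, with $A=\{G>\pi(G)\}$,

$$\pi(vG)=\pi\big((v-\min v)(G-\pi(G))\big)\le\vartheta\operatorname{Cov}(1_A,G).\tag{10}$$

If $G=g$, then $A\subset S$, so $\operatorname{Var}(1_A)\le r(1-r)$. Applying (10) to $v$ and $-v$ and using Cauchy–Schwarz proves the second claim.

For the third, take $G=g^2$ and write $a=\pi(A)$. Again $A\subset S$. By (10), and since $b\le r$, it is enough to prove

$$\pi(g^21_A)-a\,\pi(g^2)+(1-b)\pi(g^2)\le2\pi(g^2)-2\pi(g)^2.$$

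This is the inequality $2\pi(g)^2\le\pi(Wg^2)$ with $W=a+b+1_{S\setminus A}$. It follows from $\pi(g)^2\le\pi(Wg^2)\,\pi(1_S/W)$, because $a+b\le1$ gives

$$\pi(1_S/W)=\frac a{a+b}+\frac{b-a}{1+a+b}\le\frac a{a+b}+\frac{b-a}{2(a+b)}=\frac12.\qquad\square$$

**Lemma 3.4** *Under (A2), for all large $s$,*

$$\|f_s-1\|_\infty\le(1-\sigma_s)^{-(n-1)}-1.$$

*If $\sigma$ is constant, this holds whenever $(1-\delta)s\ge n\log\frac1\varepsilon+2\log\frac1\sigma$, where $\varepsilon=\min_{u\le s,\,x\in X}\pi_u(x)$.*

**Proof:** Write $\vartheta=\delta\sigma$ and put

$$a_j=(1-\sigma)^{-j},\qquad d_j=a_{j+1}-a_j=\frac{\sigma a_j}{1-\sigma}.$$

Note that $d_0\le d_1\le\cdots$. Define $x_i$ and $\rho_j$ as before, but with $\pi$ in place of $\nu$, and let

$$r_j=\min\{\rho_{j+1},\tfrac12\},\qquad0\le j\le n-2.$$

By (10), every set $S$ satisfies $-\pi(S)'=\pi(v1_S)\le\vartheta\pi(S)(1-\pi(S))$. Hence

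$$-r_j'/r_j\le\vartheta(1-r_j)\quad\text{a.e.}\tag{11}$$

Fix a sign and define

$$g_0=|f-1|,\qquad g_j=\big(\pm(f-1)-(a_j-1)\big)^+\quad(j\ge1),$$

$$\Phi_j^2=\pi(g_j^2),\qquad y_j=\frac{\Phi_j^2}{d_j^2r_j}.$$

We claim that

$$r_j\big(\Phi_j^2/r_j\big)'\le-(1-\delta)\Phi_j^2+2\frac{|a_j'|}{d_j}\Phi_j^2\tag{12}$$

at almost every time at which $y_j>1$ and, if $j\ge1$, $y_{j-1}\le1$. We will use the identity

$$1-\vartheta-\vartheta a_j/d_j=1-\delta.\tag{13}$$

*The case $j=0$.* We have $|v|\le\vartheta$ and $\pi(v^2)\le\vartheta^2/4$. Also $\pi(v^2)\le\pi((v-v(x_1))^2)\le\vartheta^2\rho_1$. Thus $\pi(v^2)\le\vartheta^2r_0$, and

$$(\Phi_0^2)'=2\pi(fLf)+\pi(v(f-1)^2)+2\pi(v(f-1))\le(-2+\vartheta)\Phi_0^2+2\vartheta\sqrt{r_0}\,\Phi_0.$$

If $y_0>1$, then $\sqrt{r_0}<\Phi_0/d_0$. So (11) and (13) bound the left side of (12) by $-2(1-\delta)\Phi_0^2$.

*The case $j\ge1$.* Let $S=\{g_j>0\}$. On $S$ we have $g_{j-1}=g_j+d_{j-1}$. Hence $y_{j-1}\le1$ implies

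$$\Phi_j^2\le d_{j-1}^2\big(r_{j-1}-\pi(S)\big).\tag{14}$$

In particular $\pi(S)\le\frac12$.

Suppose that $\pi(S)>r_j$. Then $r_j=\rho_{j+1}$, and $S$ contains one of $x_1,\dots,x_{j+1}$. Thus $\pi(S)\ge\rho_j-\rho_{j+1}$, and (14) gives $\Phi_j^2\le d_{j-1}^2\rho_{j+1}\le d_j^2r_j$. This contradicts $y_j>1$.

Consequently $\pi(S)\le r_j$, and Lemma 3.3 applies with $r=r_j$. Since $\sqrt{r_j}<\Phi_j/d_j$, its first two parts and Cauchy–Schwarz give

$$|\pi(vg_j)|\le\frac\vartheta{d_j}\operatorname{Var}(g_j),\qquad\pi(g_j)\le\sqrt{r_j}\,\Phi_j\le\frac{\Phi_j^2}{d_j}.$$

Apply Lemma 3.1 at the level $c=1\pm(a_j-1)$, for which $|c|\le a_j$. Using (11) and then the third part of Lemma 3.3, we get

$$\begin{aligned}r_j(\Phi_j^2/r_j)'&\le-2\operatorname{Var}(g_j)+\pi(vg_j^2)+\vartheta(1-r_j)\Phi_j^2+2a_j|\pi(vg_j)|+2|a_j'|\pi(g_j)\\&\le-2\Big(1-\vartheta-\frac{\vartheta a_j}{d_j}\Big)\operatorname{Var}(g_j)+2\frac{|a_j'|}{d_j}\Phi_j^2.\end{aligned}$$

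Now (13) and $\operatorname{Var}(g_j)\ge\Phi_j^2/2$ prove (12).

*Conclusion.* Wherever (12) applies,

$$\frac{y_j'}{y_j}\le-(1-\delta)+2\,\frac{|a_j'|+|d_j'|}{d_j}.$$

The last term is $O(|\sigma'|/\sigma)$ and tends to zero. By (7) and induction on $j$, eventually $y_j\le1$ for every $j\le n-2$. Since $r_{n-2}=\min_x\pi(x)$, this gives $g_{n-2}\le d_{n-2}$ everywhere. Hence $\pm(f-1)\le a_{n-1}-1$ for either sign.

If $\sigma$ is constant, the error term vanishes. We have $y_0(0)\le(\varepsilon\sigma)^{-2}$. Up to time $s$, (14) shows that $y_j\le1/\varepsilon$ once $y_{j-1}\le1$. Adding the $n-1$ waiting times given by (7) proves the last assertion. □

We now return to the original time and collect the results.

**Theorem 3.5** *Assume (3)–(5).*

**(a)** *If $1<p\le\infty$ and $\theta<\Theta(p)$, then $\sup_{t\ge0}\|f_t\|_{p,t}<\infty$.*

*Assume in addition (6).*

**(b)** *If $\theta<1$, then*

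$$\limsup_{t\to\infty}\|f_t-1\|_\infty\le(1-\theta)^{-(n-1)}-1.$$

**(c)** *If $\theta_t$ is positive and $C^1$, $\theta_t\to0$ and $\theta_t'/\theta_t=o(\ell_t)$, then*

$$\|f_t-1\|_\infty\le(n-1+o(1))\,\theta_t.$$

**(d)** *Suppose that (3), (5), (6) and $\theta_u\le\vartheta$ hold on $[0,t]$, and let $0<\vartheta<\sigma<1$. Then $\|f_t-1\|_\infty\le(1-\sigma)^{-(n-1)}-1$, provided that*

$$\Big(1-\frac\vartheta\sigma\Big)\int_0^t\ell_u\,du\ge n\Big(M\beta_t+\log\frac1{\pi_*}\Big)+2\log\frac1\sigma.$$

**Proof:** In terms of derivatives in $t$, we have $w=(\beta_t'U_t+\beta_tU_t')/\ell_t$. Thus (4) gives $w\le\theta_t$, and (6) gives $\operatorname{osc}w\le\theta_t$.

For (a), apply Lemma 3.2 with $\theta<\vartheta<\Theta(p)$ and $t_0$ large. On $[0,t_0]$ the density is bounded by continuity.

For (b), apply Lemma 3.4 with constants satisfying $\theta<\delta\sigma<\sigma<1$, and let $\sigma\downarrow\theta$. For (c), take $\sigma=\theta_t/\delta$ and let $\delta\uparrow1$. For (d), take $t_0=0$ and $\delta=\vartheta/\sigma$, and note that $\pi_u(x)\ge\pi_*e^{-M\beta_t}$ for $u\le t$. □

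**Corollary 3.6** *Assume (3)–(5) with $m>0$ and $R_t=C(1+t)^{-\alpha}$, where $C,\alpha>0$.*

1. *If $|U_t'|\le R_t$ and $\beta_t=\frac\eta m\log(1+t)$ with $0<\eta<\min(\alpha,1)$, then*
$$\|f_t-1\|_\infty=O(t^{\eta-\alpha}\log t+t^{\eta-1}).$$
2. *If $\alpha\le1$ and $\beta_t$ is eventually given by (2) with $b<\Theta(p)m\gamma/(\alpha C)$, then $\sup_t\|f_t\|_{p,t}<\infty$.*
3. *If $\alpha>1$, the same holds when eventually $\beta_t=\frac1m\log(bt)$ with $b<\Theta(p)m\gamma/M$.*

**Proof:** In the first case, apply (c) with $2R_t$. Then $\theta_t$ has the stated order and $\theta_t'/\theta_t=O(1/t)=o(\ell_t)$. In the other two cases $\theta_t$ converges to $\alpha bC/(m\gamma)$ and to $bM/(m\gamma)$ respectively, so (a) applies. □

**Remark 3.7** The first case of the corollary contains the schedules of Löwe (1996). The lemmas use no bound on how fast the jump rates themselves change. Except for the case $p<2$ of Lemma 3.2, they do not need reversibility either. If $\nu$ is only invariant, then $F'=L^*F+wF$, and the adjoint $L^*$ is a Markov generator with the same quadratic form as $L$.

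We close the section with the application to entrance times.

**Theorem 3.8** *Assume (3)–(5) and $\theta<4$. Take $\kappa=1$ if $\theta<1$, any $0<\kappa<1/\theta$ if $1\le\theta\le2$, and any $0<\kappa<1-\theta/4$ if $2<\theta<4$. There is a constant $K$ such that, for every $V\subset X$ and $t\ge0$, the first entrance time into $V^c$ satisfies*

$$P(\tau_{V^c}>t)\le P(Y_t\in V)\le K\,\pi_t(V)^\kappa.$$

**Proof:** Define $p$ by $1/p=1-\kappa$. Then $\theta<\Theta(p)$, and $\mu_t(V)\le\|f_t\|_{p,t}\,\pi_t(V)^\kappa$ by Hölder's inequality. □

## 4 Optimality of the Bounds

We begin with the constants in Theorem 3.5. The extremal chain descends through all states one at a time. Such chains are familiar from the study of absorption times; see Miclo (2010).

**Proposition 4.1** *For every $n\ge2$, the bounds in Theorem 3.5 (b) and (c) are approached arbitrarily closely by SA processes on $n$ states with $m=0$.*

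**Proof:** Let $X=\{0,\dots,n-1\}$, with $q(j,j\pm1)=\frac12$ and holding at the end points. Put

$$R_t=(1+t)^{-1/2},\qquad\varphi_t=\int_0^tR_u\,du,\qquad U_t(0)=0,\qquad U_t(j)=j+1+\sin\varphi_t\quad(j\ge1).$$

Take $\beta_t=b(1+t)^a$ with $0<b<\frac12$, where $a=\frac12$ for (b) and $a=\frac14$ for (c).

The downward rates equal $\frac12$ and the upward rates tend to zero. Hence $L_t$ tends to a triangular matrix and $\lambda_t\to\frac12$. So (3), (5) and (6) hold with $M=n+1$, $m=0$ and any $\gamma<\frac12$. Put $\hat\theta_t=2\beta_tR_t$ and $\hat\theta=\lim\hat\theta_t<1$. Then $\theta_t\sim\hat\theta_t/(2\gamma)$.

Choose $t_i\to\infty$ with $\cos\varphi_{t_i}=1$, and let $z^i(u)=(f_{t_i+u}-1)/\hat\theta_{t_i}$. We have $f_t'=L_tf_t+v_tf_t$ with $v_t=-\pi_t'/\pi_t$. Moreover $v_{t_i+u}(j)/\hat\theta_{t_i}\to\frac12 1_{\{j\ge1\}}$ locally uniformly in $u$.

By Theorem 3.5 and the Arzelà–Ascoli theorem, a subsequence of $z^i$ converges to a bounded solution on $\mathbb R$ of

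$$z_0=0,\qquad2z_j'=z_{j-1}-(1-\hat\theta)z_j+1\quad(j\ge1).$$

Here $z_0=0$ follows from $\pi_t(f_t-1)=0$ and $\pi_t(0)\to1$. The only bounded solution is $z_j=\sum_{l=1}^j(1-\hat\theta)^{-l}$. Thus $\hat\theta z_{n-1}=(1-\hat\theta)^{-(n-1)}-1$ in case (b), and $z_{n-1}=n-1$ in case (c). Finally let $\gamma\uparrow\frac12$. □

For the rest of the section, fix any data $M,m,\gamma,R_t,\beta_t$ with

$$M>m>0,\qquad\beta_t'=o(\ell_t),\qquad\theta_t\to\theta\in(0,\infty].\tag{15}$$

This covers (2) for every $b>0$ when $R_t=C(1+t)^{-\alpha}$ and $\alpha\le1$. Note that (15) implies $\int^\infty\ell_t\,dt=\infty$.

Let $(W,E)$ be a finite connected graph with a root $o$. A *configuration* is a function $H:W\cup E\to\mathbb R$ with $H(o)=0$ and $H\ge0$ on $W$. It defines a generator $L^H$ on $W$, with rate $e^{H(i)-H(e)}$ for the jump from $i$ along the edge $e$. This generator is reversible for the probability measure $\pi^H\propto e^{-H}$ on $W$.

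An *episode* is a continuous, piecewise linear path $(H_s)_{0\le s\le T}$ of configurations. We attach three numbers to it:

- its *speed* is the largest oscillation of $\partial_sH_s$ over $W\cup E$;
- its *gap* is the smallest spectral gap of the generators $L^{H_s}$;
- its *$p$-outcome* is the $L^p(\pi^{H_T})$ norm of the density at time $T$ of the chain driven by $L^{H_s}$ and started from $\pi^{H_0}$.

**Lemma 4.2** *Take a sequence of episodes on one graph, each with $\text{speed}/\text{gap}<\theta$. There is an SA process on $X=W\cup E$, satisfying (3), (5) and (6), for which $\limsup_t\|f_t\|_{p,t}$ is at least the supremum of their $p$-outcomes.*

**Proof:** Replacing $H_s$ by $H_{as}-(\log a)1_E$ multiplies speed and gap by $a$ and preserves the outcome. So we may assume that each episode has gap greater than $1$ and speed less than $\theta$.

Any two configurations with gap greater than $1$ can be joined by such an episode. Indeed, lower $H$ on $E$ by a large constant, interpolate linearly, and raise it again, all sufficiently slowly.

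Let $\pi$ be uniform. Set $q(i,e)=q(e,i)=1/n$ for $i\in e$, and put the remaining mass on the diagonal. We run an episode in the clock $ds=\ell_t\,dt$ and set

$$\beta_tU_t(i)=H_s(i),\qquad\beta_tU_t(e)=H_s(e)-\log(2n\ell_t).$$

Between episodes $H$ is held fixed. Slowing an episode to rest near its corners and end points makes $U$ continuously differentiable. This changes the outcome arbitrarily little and does not worsen speed or gap.

We check that the conditions hold during a given episode and the following pause, provided it starts late enough. The constants below depend on the episode.

*Condition (3).* The energies tend to $0$ on $W$ and to $m<M$ on $E$, uniformly over the configurations of the episode. In particular,

$$q_t(e,i)=1/n,\qquad q_t(i,e)=2\ell_te^{H(i)-H(e)}.$$

*Condition (6).* We have $\beta_t\operatorname{osc}U_t'\le\text{speed}\cdot\ell_t+(m+M)\beta_t'$. By (15), this is eventually at most $\beta_tR_t$.

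*Condition (5).* Let $g:X\to\mathbb R$ satisfy $\sum_We^{-H}g=0$. For $e=\{i,j\}$ put $\tilde g(e)=g(e)-\frac12(g(i)+g(j))$. After multiplication by $nZ_t$, the Dirichlet form of $g$ equals

$$\ell_t\sum_{e=\{i,j\}}e^{-H(e)}\big[(g(i)-g(j))^2+4\tilde g(e)^2\big],$$

and the variance of $g$ is at most

$$(1+O(\ell_t))\sum_We^{-H}g^2+O(\ell_t)\sum_E\tilde g^2.$$

Since the gap of the episode exceeds $1$, we get $\lambda_t\ge\ell_t$ for large $t$.

It remains to compare the dynamics. We have $\frac d{dt}\mu_t(E)\le-\frac2n\mu_t(E)+O(\ell_t)$. Define a probability measure on $W$ by $\bar\mu(i)=\mu(i)+\frac12\sum_{e\ni i}\mu(e)$. The forward equation gives

$$\frac d{ds}\bar\mu=(\mu|_W)L^H=\bar\mu L^H+O(\mu(E)).$$

During a sufficiently long pause, $\mu_t$ therefore comes arbitrarily close to $\pi^H$. Then $\mu_t(E)$ stays arbitrarily small throughout the next episode. By Gronwall's lemma, at the end of that episode $\mu_t|_W$ is arbitrarily close to the final law of the chain on $W$. Likewise $\pi_t|_W$ is arbitrarily close to $\pi^{H_T}$. Hence $\|f_t\|_{p,t}$ is then at least the outcome minus any prescribed error.

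Now run each given episode infinitely often, inserting connecting episodes. Choose the pauses successively so long that the conditions hold and the errors tend to zero. □

For $p<2$ we need a landscape that carries the process against its drift. Related uses of moving conductances appear in Saloff-Coste and Zúñiga (2010) and Amir et al. (2020).

**Lemma 4.3** *Let $1<p<2$ and $\theta>4/p$. On some fixed graph there are episodes with gap at least $1$, speed less than $\theta$, and arbitrarily large $p$-outcome.*

**Proof:** Choose $\vartheta\in(4/p,\theta)$ and put

$$\kappa=1-1/p,\qquad c=4-8\kappa>0,\qquad\omega=\vartheta-c>4\kappa.$$

Fix $\varepsilon>0$ with $\vartheta+2\varepsilon<\theta$ and $4\kappa^2+4\varepsilon^2+\varepsilon<\kappa\omega$. Let $J$ be the first positive zero of $\sin(\varepsilon x)$.

*An auxiliary walk.* For small $h>0$ put $D=4/h^2$. Let $\xi_s$ be the process on $\mathbb R$ that starts at $h$, has drift $-c$, and jumps by $\pm h$ at rates $De^{\pm h/2}$. Its generator multiplies $e^{zx}$ by

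$$\Psi(z)=2D\big[\cosh(h(z+\tfrac12))-\cosh(h/2)\big]-cz.$$

As $h\to0$, $\Psi(z)\to4z^2+8\kappa z$ locally uniformly. Define $k$ by

$$2D\sinh(h(\tfrac12-k))\sin(h\varepsilon)=c\varepsilon.$$

Then $\Lambda=\Psi(-k+\mathrm i\varepsilon)$ is real. Moreover $k\to\kappa$ and $\Lambda\to-4\kappa^2-4\varepsilon^2$. Fix $h<J$ so small that $k>0$ and

$$\Lambda-\varepsilon+\kappa\omega>0.\tag{16}$$

The function $\phi(x)=e^{-kx}\sin(\varepsilon x)$ is an eigenfunction with eigenvalue $\Lambda$. It is at most $1$ on $(0,J)$ and nonpositive on $[-h,0]\cup[J,J+h]$. Stopping the martingale $e^{-\Lambda s}\phi(\xi_s)$ on leaving $(0,J)$ gives

$$P\big(\xi_s\in(0,J)\text{ for all }s\le T\big)\ge\phi(h)e^{\Lambda T}.\tag{17}$$

*The episodes.* Choose first $J'>J$ and then an integer $N$ large. On the circle $\mathbb R/Nh\mathbb Z$ there are then continuous, piecewise linear functions $\chi$ and $\psi\ge0$ such that:

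- $\chi=\log\varepsilon$ on $[0,J]$, $\chi=\log(2D+1)$ outside $[-J',J']$, and $|\chi'|\le\varepsilon/c$;
- $\psi'=-1$ on $[-J'-h,J'+h]$, and $0\le\psi'\le\omega/c$ elsewhere.

The graph is the wheel with hub $o$ and rim $A=\mathbb Z/N\mathbb Z$. For $i\in A$ put

$$\begin{aligned}H_s(i)&=\omega s+\psi(hi-cs),\\H_s(\{i,i+1\})&=\tfrac12\big(H_s(i)+H_s(i+1)\big)-\log D,\\H_s(\{i,o\})&=H_s(i)-\chi(hi-cs).\end{aligned}$$

All time derivatives lie in $[-\varepsilon,\vartheta+\varepsilon]$, so the speed is less than $\theta$.

*The gap.* Let $Q_i$ be the total jump rate from $i\in A$. If $hi-cs\in[-J',J']$, then $Q_i\ge2D\cosh(h/2)\ge2D+1$. Otherwise the rate to the hub alone is $2D+1$. For $g$ with $g(o)=0$, put $u_i=g(i)e^{-H_s(i)/2}$. Then

$$\sum_{e=\{i,j\}}e^{-H_s(e)}(g(i)-g(j))^2=\sum_{i\in A}Q_iu_i^2-2D\sum_{i\in A}u_iu_{i+1}\ge\sum_{i\in A}u_i^2=\sum_We^{-H_s}g^2.$$

Hence the gap is at least $1$.

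*The outcome.* Suppose the chain starts at the rim vertex $1$. While its moving coordinate $hi-cs$ lies in $(0,J)$, this coordinate evolves as $\xi_s$, and the chain jumps to the hub at rate $\varepsilon$. By (17), the chain started from $\pi^{H_0}$ is on the rim at time $T$ with probability at least $\pi^{H_0}(1)\phi(h)e^{(\Lambda-\varepsilon)T}$.

On the other hand, $\pi^{H_T}(A)\le Ne^{-\omega T}$. By Hölder's inequality, the outcome is at least

$$\pi^{H_0}(1)\,\phi(h)\,N^{-\kappa}e^{(\Lambda-\varepsilon+\kappa\omega)T}.$$

By (16), this tends to infinity with $T$. □

**Theorem 4.4** *Let the data satisfy (15).*

**(a)** *Suppose that $1<p<\infty$ and $\theta>\Theta(p)$, or that $p=\infty$ and $\theta\ge1$. Then some SA process satisfying (3), (5) and (6) has $\limsup_t\|f_t\|_{p,t}=\infty$. For $p\ge2$, three states suffice.*

**(b)** *If $\theta<1$ and $k\ge1$, some such process on $2k+1$ states has $\limsup_t\|f_t\|_\infty\ge(1-\theta)^{-k}$.*

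**Proof:** By Lemma 4.2 it suffices to find suitable episodes. Lemma 4.3 provides them for $p<2$. In the other cases take the path $W=\{0,\dots,k\}$ with root $0$, and put

$$H_s(j)=H_s(\{j-1,j\})=jN+\vartheta s\qquad(1\le j\le k).$$

The speed is $\vartheta$, the downward rates are $1$, and the upward rates are at most $e^{-N}$.

For $2\le p<\infty$, let $\kappa=1-1/p$ and take $k=1$, $N=0$ and $1/\kappa<\vartheta<\theta$. The gap is at least $1$. At time $T$ the state $1$ has probability at least $e^{-T}/2$ and equilibrium weight at most $e^{-\vartheta T}$. The outcome is therefore at least $\frac12e^{(\kappa\vartheta-1)T}$, which is unbounded in $T$.

For $p=\infty$, take $0<\vartheta<\min(\theta,1)$. Fix $T$ and let $N\to\infty$. The generators tend to a triangular matrix, so the gap tends to $1$. The density converges to the solution of

$$a_0=1,\qquad a_j'=a_{j-1}-(1-\vartheta)a_j,\qquad a_j(0)=1.$$

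As $T\to\infty$, $a_k(T)\to(1-\vartheta)^{-k}$. Letting $\vartheta\uparrow\min(\theta,1)$ proves (b) and, with $k=1$, the remaining case of (a). □

**Remark 4.5** The thresholds are optimal over the class of admissible energies; an individual energy may allow faster cooling. Three finer questions are not settled here.

1. We do not treat the boundary $\theta=\Theta(p)$ for finite $p$.
2. Proposition 4.1 uses $m=0$. If one restricts to $m>0$ and $n=2k+1$, our results place the best exponent of $(1-\theta)^{-1}$ between $k$ and $2k$.
3. The schedule for $\alpha>1$ in Corollary 3.6 (3) does not satisfy (15), and we do not claim that its constant is optimal.

## References

G. Amir, I. Benjamini, O. Gurel-Gurevich, G. Kozma, Random walk in changing environment, Stoch. Proc. Appl. 130, (2020), 7463–7482.

T.-S. Chiang, Y. Chow, On the convergence rate of annealing processes, SIAM J. Control Optim. 26, (1988), 1455–1470.

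P.C.S. Costa, M.E.S. Morales, D. An, K. Kristjuhan, Adiabatic tracking and geometric schedules for classical and quantum Gibbs-state preparation, arXiv:2610.06268 (2026).

E. De Giorgi, Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari, Mem. Accad. Sci. Torino (3) 3, (1957), 25–43.

P. Del Moral, L. Miclo, On the convergence and applications of generalized simulated annealing, SIAM J. Control Optim. 37, (1999), 1222–1250.

J.D. Deuschel, C. Mazza, $L^2$ convergence of time nonhomogeneous Markov processes I: Spectral estimates, Ann. Appl. Prob. 4, (1994), 1012–1056.

A. Frigerio, G. Grillo, Simulated annealing with time-dependent energy function, Math. Zeit. 213, (1993), 97–116.

S. Goel, R. Montenegro, P. Tetali, Mixing time bounds via the spectral profile, Electron. J. Prob. 11, (2006), 1–26.

B. Hajek, Cooling schedules for optimal annealing, Math. Oper. Res. 13, (1988), 311–329.

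R. Holley, D. Stroock, Simulated annealing via Sobolev inequalities, Comm. Math. Phys. 115, (1988), 553–569.

M. Löwe, Simulated annealing with time-dependent energy function via Sobolev inequalities, Stoch. Proc. Appl. 63, (1996), 221–233.

L. Miclo, On absorption times and Dirichlet eigenvalues, ESAIM Prob. Stat. 14, (2010), 117–150.

N. Moumeni, Quantitative merging for time-inhomogeneous Markov chains in non-decreasing environments via functional inequalities, arXiv:2404.11432 (2024).

M.C. Robini, P.-J. Reissman, From simulated annealing to stochastic continuation: a new trend in combinatorial optimization, J. Global Optim. 56, (2013), 185–215.

L. Saloff-Coste, J. Zúñiga, Time inhomogeneous Markov chains with wave-like behavior, Ann. Appl. Prob. 20, (2010), 1831–1853.

L. Saloff-Coste, J. Zúñiga, Merging for inhomogeneous finite Markov chains, part II: Nash and log-Sobolev inequalities, Ann. Prob. 39, (2011), 1161–1203.

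Y. Xin, J. Zhan, Z. Zhang, Rényi tracking bounds for Langevin dynamics with moving targets, arXiv:2609.17577 (2026).
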